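\documentclass[a4paper,11pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A short proof that an auction with an entry fee \\ solves King Solomon's dilemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A planner has $k$ identical objects and wishes to hand them, free of charge, to the $k$ agents who value them most.
The top $k$ valuations are positive and exceed the rest by more than a known $\delta>0$.
Every agent knows her valuation and on which side of this gap it lies.
Mihara showed that a $(k+1)$st-price auction with voluntary entry and a fee of~$\delta$,
held only if more than $k$ agents enter, achieves the planner's goal after one round of weak and two rounds of strict dominance.
I give a shorter, self-contained proof of his full theorem.
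It rests on the observation that the payoff comparisons which remove the unwanted strategies
also protect the wanted ones in every round.
I also show that, if negative bids are prohibited, no coalition of any size gains by deviating, even with bribes.

\emph{Journal of Economic Literature} Classifications: C72, D44, D82.
\end{abstract}

\section{Introduction}

In the multi-unit form of King Solomon's problem, $n$ agents lay claim to $k<n$ identical objects.
The planner wants the $k$ ``high'' agents, those with the largest valuations, to receive them without any money changing hands.
The agents know whether they are high or low, but the planner does not.
I work under the assumptions of \citet{mihara12}:
high valuations are positive, and they exceed low ones by more than a publicly known $\delta>0$.

Mihara's mechanism invites the agents to enter.
If there are enough objects for the entrants, it gives them away.
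If not, it charges each entrant $\delta$ and holds a $(k+1)$st-price auction.
His main theorem says that this mechanism implements the planner's goal in iteratively undominated strategies,
and that strict dominance suffices after the first round, with the process over by the third.
This paper gives a simpler proof of that theorem (Proposition~\ref{main}).

A proof has two tasks.
One is to remove the unwanted strategies: first untruthful bids, then staying out by high agents, then entry by low agents.
The other is to show that the wanted strategies are not lost on the way.
The second task cannot be skipped, since a strategy must still be present in order to dominate another.
Mihara carries it out by examining, round by round, which strategies remain.
This takes three additional arguments, each with its own test profile,
and a separate discussion of the second round, whose result depends on the set of possible valuations.

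I replace all of this with one induction that needs no additional payoff calculation.
As long as an agent regards it as possible that the others play as the planner intends,
her own intended strategy is undominated.
The intended strategies therefore keep one another alive forever,
and there is no need to find out what else survives the first two rounds.

\bigskip

Solomon's problem was solved under complete information by \citet{glazer-m89} and \citet{moore92}.
For privately known valuations, \citet{perry-r99}, \citet{olszewski03}, \citet{bag-s05}, and \citet{qin-y09}
give other mechanisms that rely on iterated dominance.
\citet{hagiwara-y20} test Mihara's mechanism and a variant of it in the laboratory.

The closest work is \citet{mihara12} itself, whose proof is the only one of the general theorem that I know
of.\footnote{Comparisons and proposition numbers refer to the July 2011 version, arXiv:1107.0433.}
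The mechanism and the three elimination steps are his.
The argument for truthful bidding is the standard one, going back to \citet{vickrey61}.
The induction adapts the folklore fact that a strict Nash equilibrium survives iterated weak dominance.
(The intended profile is not strict, because no bid is used when it is played; Vickrey's argument makes up for that.)
My contribution is to arrange these ingredients so that the same three comparisons perform both tasks.

In Section~\ref{discussion}, I compare the two proofs in more detail.
I also give a short proof of Mihara's result on bribes, which assumes nonnegative bids,
and extend it from pairs to all coalitions (Proposition~\ref{bribes}).

\section{Framework}\label{framework}

Let $N=\{1,\ldots,n\}$ be the set of agents, and let $0<k<n$ and $\delta>0$.
Let $Q\subset\R^n$ be any set of valuation profiles with the following property:
each $v\in Q$ has a (necessarily unique) set $H_v$ of $k$ agents such that
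\begin{equation}\label{gap}
v_i>0 \quad\text{and}\quad v_i-v_j>\delta \qquad\text{for all $i\in H_v$ and $j\notin H_v$.}
\end{equation}
Agents in $H_v$ are \emph{high} at~$v$, and the others are \emph{low}.
Low valuations may be zero or negative, and valuations within either group may coincide.

At $v$, agent~$i$ learns only her \emph{type} $\theta_i^v$, which records $v_i$ and whether she is high.
Her possible types are the $\theta_i^v$ with $v\in Q$.
Her payoff is $v_i$ if she receives an object and $0$ if not, less whatever she pays.
I call the other agents her \emph{rivals}.

The planner's \emph{choice function} $f$ assigns to each $v\in Q$ the allocation in which
each member of $H_v$ receives an object and all payments are zero.

\section{The Solution}

In Mihara's mechanism $\mathcal{M}_n^k$, agent~$i$ chooses a strategy $(m_i,b_i)\in S_i=\{0,1\}\times\R$.
She \emph{stays out} if $m_i=0$, and she \emph{enters} with the bid $b_i$ if $m_i=1$.
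An agent who stays out neither receives nor pays anything.
If at most $k$ agents enter, each entrant receives an object for free.
If more enter, each entrant pays the fee~$\delta$,
and the $k$ entrants with the highest bids each buy an object at the $(k+1)$st highest of the entrants' bids.
Ties go to the agent with the lower index.

The solution concept is also Mihara's.
For a given type of agent~$i$, one strategy \emph{weakly dominates} another against a set $R$ of rival profiles
if it pays at least as much against every member of~$R$ and more against some member.
The dominance is \emph{strict} if, moreover, it pays more against every member.
Start from $S_i^0[\theta_i]=S_i$.
After round~$t$, type $\theta_i$ \emph{considers} the rival profiles in
\[
R_i^t[\theta_i]=\bigcup_{v\in Q:\ \theta_i^v=\theta_i}\ \prod_{j\ne i}S_j^t[\theta_j^v].
\]
A \emph{weak round} obtains $S_i^{t+1}[\theta_i]$, for all $i$ and $\theta_i$ at once,
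by removing from $S_i^t[\theta_i]$ every strategy that is weakly dominated against $R_i^t[\theta_i]$
by a member of $S_i^t[\theta_i]$.
A \emph{strict round} does the same with strict dominance.
If repeated weak rounds stop changing the sets after some round~$T$,
then the profiles in $\prod_i S_i^T[\theta_i^v]$ are \emph{iteratively undominated} at~$v$.
The mechanism \emph{implements} $f$ in iteratively undominated strategies
if, at every $v\in Q$, there are such profiles and all of them yield $f(v)$.

Write $e_i=(1,v_i)$ for \emph{truthful entry}.
The \emph{target} of a high type is $e_i$, and the \emph{targets} of a low type are all the strategies that stay out.
When everyone plays a target at~$v$, the entrants are exactly the $k$ high agents, so the outcome is $f(v)$.

\begin{prop}[{\citealp[Proposition~1]{mihara12}}]\label{main}
Assume \eqref{gap}.
Apply to $\mathcal{M}_n^k$ one weak round, followed by any sequence of weak or strict rounds.
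Then for every $t\ge3$, the set $S_i^t[\theta_i]$ consists exactly of the targets of~$\theta_i$.
In particular, $\mathcal{M}_n^k$ implements $f$ in iteratively undominated strategies,
and one weak round followed by two strict rounds leaves exactly the iteratively undominated profiles.
\end{prop}

\begin{proof}
Fix $v\in Q$, an agent~$i$, and her rivals' strategies.
Staying out pays her~$0$.
If fewer than $k$ rivals enter, every entry pays~$v_i$.
Otherwise, let $p$ be the $k$th highest bid among the entering rivals.
A bid above $p$ wins, a bid below $p$ loses, and her price on winning is~$p$.
So every entry pays either
\[
v_i-p-\delta \qquad\text{or}\qquad -\delta,
\]
and $e_i$ pays the larger of the two (they coincide if $v_i=p$).
Three facts follow.

\begin{itemize}
\item[(A)] \emph{Against the set of all rival profiles, $e_i$ weakly dominates every other entry $(1,b)$.}
It is never worse, and it is better when all rivals enter with the bid $(b+v_i)/2$.

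\item[(B)] \emph{If $i$ is high and all entering rivals are truthful, then $e_i$ pays more than~$0$.}
Indeed, by \eqref{gap}, $v_i>0$, and only the $k-1$ high rivals can enter with a bid of $v_i-\delta$ or more.
Thus $p<v_i-\delta$ whenever $p$ is defined.

\item[(C)] \emph{If $i$ is low and all high agents enter truthfully, then every entry pays less than~$0$.}
Indeed, $k$ entering rivals bid more than $v_i$, so $p>v_i$.
\end{itemize}

\emph{No target is ever removed.}
Suppose that all targets of all types are present at the start of a round, as they are initially.
Then each type $\theta_i^v$ considers a profile in which her rivals play targets at~$v$,
and (B) or (C) applies to that profile.
If she is high, $e_i$ is weakly dominated neither by another entry, by~(A), nor by staying out, by~(B).
If she is low, staying out is weakly dominated neither by an entry, by~(C),
nor by another way of staying out, which also pays~$0$.
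So all targets survive the round.
By induction, they are always available to dominate other strategies, and no $R_i^t[\theta_i]$ is empty.

\emph{Everything else is removed within three rounds.}
Round~1 removes all untruthful entries, by~(A).
From then on, (B) applies to every profile that a high type considers (at the $v$ from which that profile arises).
So in round~2 her target strictly dominates staying out, and she is left with $e_i$ alone.
From then on, (C) applies in the same way to every profile that a low type considers.
So in round~3 her targets strictly dominate any entry that she has left.
\end{proof}

\begin{remark}
The first round cannot be replaced by an arbitrary partial one.
Mihara observes that his argument breaks down if only the high types eliminate at first.
The following example confirms that the conclusion then fails as well.
Let $n=2$, $k=1$, $\delta=2$, and $Q=\{(4,1),(1,4)\}$.
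First remove the high types' untruthful entries.
Then remove the low types' entries that win against a bid of~$4$; these are weakly dominated by truthful entry.
Each remaining entry of a low type now pays $1$ if her rival stays out and $-2$ otherwise.
A high type's truthful entry pays $4$ if her rival stays out and $-1$ if her rival enters with a bid of~$3$.
Hence nothing more is dominated, and the profile in which both agents stay out survives.
\end{remark}

\section{Discussion}\label{discussion}

Facts (A)--(C) and the last paragraph of the proof correspond to Mihara's three elimination steps.
The saving lies in the rest of his proof, which does the following:
\begin{enumerate}
\item It shows that truthful entry survives round~1, by letting all rivals enter and bid $v_i-2\delta$.
\item It shows that staying out survives round~1, by letting all rivals enter and bid $v_i+\delta$.
\item It shows that staying out survives round~2 for a low type, by letting all rivals enter truthfully.
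\item It discusses the sets $Q$ for which a low type loses truthful entry as early as round~2,
and explains why weak and strict elimination nevertheless end alike.
\item It checks that round~4 removes nothing.
\end{enumerate}
The paragraph showing that no target is ever removed takes the place of all five.
It uses only (A)--(C), and it reads the same for every round, every~$Q$, and both kinds of
dominance.\footnote{Mihara notes that his result also holds if entrants see who else has entered before they bid.
An entry then specifies a bid for each set of more than $k$ entrants that includes the agent,
and truthful entry bids $v_i$ for all of them.
The proof needs one change.
For the strict inequality in~(A), take a set of entrants for which the other entry bids some $b\ne v_i$,
and let exactly the rivals in that set enter and bid $(b+v_i)/2$.}

\bigskip

I turn finally to bribes.
\citet[Proposition~3]{mihara12} assumes that all valuations are positive and that negative bids are prohibited.
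He shows, by going through the types and moves of two agents, that they cannot both gain from a joint deviation and a side payment.
Proposition~\ref{main} holds unchanged in that setting, since the only bid constructed in its proof lies between $b$ and~$v_i$.
The equilibria in question are therefore the profiles of targets.
Side payments cancel when payoffs are added, so his result follows from the case $|C|=2$ of the next one.

\begin{prop}\label{bribes}
Assume \eqref{gap}, and suppose that everyone plays a target at $v\in Q$.
Then no coalition $C\subseteq N$ can raise the sum of its members' payoffs by a deviation that uses only nonnegative bids.
\end{prop}

\begin{proof}
Before the deviation, the sum is $W=\sum_{i\in C\cap H_v}v_i$.
After it, all entrants' bids are nonnegative, and so are all payments to the planner.

Suppose that every high agent outside $C$ still receives an object.
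Then at most $|C\cap H_v|$ members of $C$ receive one.
Their valuations add up to at most~$W$, because high valuations are positive and exceed low ones.

Suppose instead that some high agent $h\notin C$ receives no object.
Since she entered and bid $v_h$, an auction is held and its price is at least~$v_h$.
This exceeds every low valuation, so each low member of $C$ gets at most~$0$.
Each high member~$i$ gets at most~$v_i$, so the sum is again at most~$W$.
\end{proof}

\end{document}
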